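# Limits of Stepsize Control for Inexact TD Under Generalized Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent work shows that temporal-difference (TD) learning with a target network keeps a fixed contraction under force dominance if it takes on the order of $\mathcal B=\ell(3M/2)/F_w$ inner gradient steps per refresh. Here $\ell$ is the curvature profile, $F_w$ is the inner strong-convexity constant, and $M$ is a gradient scale, which we take to be a bound on the initial residual. We ask how far stepsizes alone can improve this law, among deterministic nonnegative rules that never discard a step. Fix $M$, the force constants and the shape of a profile with $\int^\infty ds/\ell(s)<\infty$, and let the scale of the profile grow. In the worst case over all dimensions, the best predetermined schedule needs $\Theta(\mathcal B)$ steps. A rule that does not know the profile needs $\Omega(\mathcal B^2)$ steps, which is tight up to logarithms. A rule that knows the profile and observes the gradients needs $\Omega(\mathcal B^{4/5})$ steps, so none attains the silver rate of globally smooth problems. Such a rule can nevertheless beat the linear law: we construct one that uses $O(\mathcal B^{0.904})$ inner steps for every profile.

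## 1 Introduction

TD learning (Sutton, 1988) underlies much of reinforcement learning and is commonly run with a target network (Mnih et al., 2015). In the optimization view of Asadi et al. (2023), the method repeats

$$\theta_{t+1}\approx\arg\min_w H(\theta_t,w),\tag{1}$$

using $K$ gradient steps for each minimization. It converges under *force dominance*, meaning that the strong convexity $F_w$ in $w$ exceeds the sensitivity $F_\theta$ to the target.

The paper *Global Linear Convergence of Inexact TD Under Generalized Smoothness*, cited below as GLC, extends this result to Hessians bounded by a nondecreasing function $\ell$ of the gradient norm. It introduces a curvature-checked stepsize and derives the scaling law

$$K\gtrsim\mathcal B\triangleq \ell(3M/2)/F_w.\tag{2}$$

GLC proves that (2) is sufficient, in a regime where the check never acts. It leaves open what happens with variable steps, and notes that $\ell$ would have to be estimated online in practice.

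Under global smoothness, both questions have encouraging answers. The predetermined silver schedule replaces $\mathcal B$ by $\mathcal B^{\sigma}$, where $\sigma=\log_{1+\sqrt2}2\approx0.786$ (Altschuler & Parrilo, 2025). The smoothness constant can also be learned without a line search (Malitsky & Mishchenko, 2020).

We show that superlinear curvature growth changes both answers. A step that is $h$ times too long can land in a region that takes order $h^2$ further gradient steps to leave, whatever stepsizes are then used.

### 1.1 Contributions

Our lower bounds concern deterministic nonnegative stepsize rules and profiles with $\int^\infty ds/\ell(s)<\infty$. Orders in $\mathcal B$ refer to scaling the profile while $M$, $F_w$ and $F_\theta$ stay fixed.

- **The law is optimal for predetermined schedules.** They need $\Omega(\mathcal B)$ steps, already in dimension two. For $\ell(s)=L_0+L_1s^p$ with $p>1$, this also holds as $M\to\infty$.
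- **Not knowing the profile squares the cost.** Every profile-free rule needs $\Omega(\mathcal B^2)$ steps, and normalized steps need $O(\mathcal B^2\log^2\mathcal B)$.
- **No rule attains the silver rate.** With full knowledge of $\ell$ and arbitrary use of past values and gradient inner products, $\Omega(\mathcal B^{4/5})$ steps remain necessary.
- **An active check beats the law.** For every profile, long steps combined with a gradient-norm check need only $O(\mathcal B^{2/(3-\sigma)}\log^2\mathcal B)$ steps, where $2/(3-\sigma)<0.904$.

## 2 Problem Setting

An *instance* consists of a dimension $d$, a function $H:\mathbb R^d\times\mathbb R^d\to\mathbb R$ and a starting point $\theta_0$ satisfying the assumptions below. The profile $\ell$ is nondecreasing and locally Lipschitz, with $\ell(0)\ge F_w>0$.

**Assumption 2.1** (Curvature). *For every $\theta$, the function $H(\theta,\cdot)$ is $C^2$ and $F_wI\preceq\nabla_w^2H\preceq\ell(\|\nabla_wH\|)I$.*

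**Assumption 2.2** (Force dominance). *The map $\theta\mapsto\nabla_wH(\theta,w)$ is $F_\theta$-Lipschitz for every $w$, and $\eta\triangleq F_\theta/F_w<1$.*

**Assumption 2.3** (Fixed point and initial residual). *Some $\theta^\star$ satisfies $\nabla_wH(\theta^\star,\theta^\star)=0$, and $\|\nabla_wH(\theta_0,\theta_0)\|\le M$.*

### 2.1 Stepsize Rules for Two-level TD

Write $f_t=H(\theta_t,\cdot)$. Inexact TD performs

$$w_{t,0}=\theta_t,\qquad w_{t,k+1}=w_{t,k}-\alpha_{t,k}\nabla f_t(w_{t,k}),\qquad\theta_{t+1}=w_{t,K}.\tag{3}$$

**Definition 2.4** (Rule). *A rule chooses the stepsizes $\alpha_{t,k}\ge0$ and the refresh times deterministically. It may use the values of $H$ at the points visited so far and the inner products between the gradients there. It may be tailored to $\ell,F_w,F_\theta,M$. It is* predetermined *if it ignores its observations, and* profile-free *if it does not depend on $\ell$.*

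This covers the curvature check of GLC, clipping, normalization, AdaGrad-norm, Barzilai–Borwein steps and adaptive gradient descent. It excludes momentum, and line searches that discard trial points.

**Definition 2.5** (Cost). *The cost $\mathsf N(\mathcal A)$ of a rule $\mathcal A$ is the supremum, over instances, of the number of inner steps taken until an iterate first lies within distance $M/(25F_w)$ of $\theta^\star$.*

Our hard instances have the form $H(\theta,w)=f(w)$. They are admissible for every $F_\theta$, and on them (3) is gradient descent for every $K$. They start within $M/F_w$ of $\theta^\star$. Our lower bounds therefore also apply, up to a constant, to any $K$ that guarantees a fixed contraction per refresh.

## 3 Generalized-Smoothness Preliminaries

**Definition 3.1.** *As in Tyurin (2024), let $q(s;a)=\int_0^s dv/\ell(a+v)$ and $q_{\max}(a)=q(\infty;a)$. Call $\ell$* steep *if $q_{\max}(0)<\infty$, and in that case set*

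$$r\triangleq\frac{M}{\ell(0)}+q_{\max}(0),\qquad \mathcal Q\triangleq\frac{M}{F_wr}\le\frac{\ell(0)}{F_w}.$$

The polynomial profiles of GLC with $p>1$ are steep, as is its exponential profile. The ratio $\mathcal B/\mathcal Q$ does not change when $\ell$ is multiplied by a constant.

For a function $f$, write $g_x=\nabla f(x)$ and $D(y,x)=f(y)-f(x)-\langle g_x,y-x\rangle$.

**Lemma 3.2.** *Let $f$ be $C^2$ and $F_w$-strongly convex, with $\nabla^2f\preceq LI$ wherever $\|\nabla f\|\le\frac32G$. Put $\Delta=\|g_x-g_y\|$.*

1. *If $\|g_x\|\le\frac32G$ and $0\le\alpha\le1/L$, then $\|\nabla f(x-\alpha g_x)\|\le(1-\alpha F_w)\|g_x\|$.*
2. *If $\|g_x\|,\|g_y\|\le\frac32G$, then $D(y,x)\ge\Delta^2/(2L)$.*
3. *If $\|g_y\|\le\frac54G$, then $D(y,x)\ge\Delta\min\{\Delta,G/4\}/(2L)$ for every $x$.*

Let $M_t=\|\nabla f_t(\theta_t)\|$ and $\varepsilon=(1-\eta)/4$.

**Proposition 3.3** (Outer recursion).

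1. *We have $\|\theta_t-\theta^\star\|\le M_t/(F_w-F_\theta)$.*
2. *If $\|\nabla f_t(\theta_{t+1})\|\le\varepsilon M_t$, then $M_{t+1}\le\frac{1+\eta}2M_t$.*
3. *With a constant step $\gamma_0\le1/\ell(3M/2)$, all gradients along the run have norm at most $M$, and $M_{t+1}\le\big(\eta+(1-\eta)(1-F_w\gamma_0)^K\big)M_t$.*

**Remark 1.** GLC describes $M$ as the largest gradient along the run, and formally defines it as a supremum over a ball around $\theta^\star$. By part 3, the initial residual is the largest gradient along their constant-step run, and that method costs $O(\mathcal B)$ for fixed $\eta$. Our upper bounds remain true with the larger ball supremum. Our lower bounds refer to $M$ as in Assumption 2.3.

## 4 Lower Bounds for TD with Generalized Smoothness

*The Appendix contains the proofs.* Throughout this section, $\ell$ is steep and $\ell(0)\ge8F_w$.

We first run a rule on an easy quadratic. If it takes a long step there, we alter the objective without changing anything the rule has seen.

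### 4.1 The Reference Problem

Take unit vectors $a_1,a_2\in\mathbb R^2$ with $\langle a_1,a_2\rangle=-\frac12$, and let $u_i(x)=\langle a_i,x\rangle$. The *reference problem* is

$$f_0(x)=2F_w\big(u_1(x)^2+u_2(x)^2\big),\qquad u_1(x_0)=\frac M{4F_w},\quad u_2(x_0)=\frac M{16F_w}.$$

Its minimizer is $0$, and its Hessian has eigenvalues $2F_w$ and $6F_w$. Number all inner steps consecutively and put $\tau_k=4F_w\sum_{i<k}\alpha_i$. Step $k$ is *early* if $\tau_k\le1/15$.

**Lemma 4.1** (Outward drift). *If step $k$ is early, then $\|\nabla f_0(x_k)\|\le M$,*

$$\|x_k\|\ge u_2(x_k)\ge \frac M{16F_w},\qquad\text{and}\qquad u_2(x_{k+1})-u_2(x_k)\ge\frac{\alpha_kM}5.$$

A long early step is thus separated by a hyperplane from both the past iterates and the minimizer.

### 4.2 The Curvature Trap

**Lemma 4.2** (Trap). *Let $\bar f(x)=\frac12\langle x,Ax\rangle$ with $2F_wI\preceq A\preceq6F_wI$, and let $\mathcal C$ be a finite set on which $\|\nabla\bar f\|\le M$. Suppose a point $z$ and orthonormal vectors $e_1,\dots,e_n$ satisfy $\langle e_i,z-x\rangle\ge6r$ for all $i$ and all $x\in\mathcal C$. Put $V_j=\operatorname{span}(e_1,\dots,e_j)$, with $V_0=\{0\}$.*

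*Then some $f$ satisfying Assumption 2.1 has the same values and gradients as $\bar f$ on $\mathcal C$, and*

$$x\in z+V_j\ \Longrightarrow\ \nabla f(x)\in V_{j+1}\qquad(0\le j<n).\tag{4}$$

A method that can return to an earlier point escapes at once. Recursion (3) can only recover one coordinate per step.

**Proposition 4.3** (Price of one long step). *Run a rule $\mathcal A$ on $f_0(x)+f_1(y)$. Here $f_1$ is either absent or a quadratic with spectrum in $[F_w,\ell(0)]$ and initial gradient norm at most $M/4$. Let $N\ge1$ be an integer. If some early step has size at least*

$$h_N\triangleq\frac{30\sqrt{2N}}{F_w\mathcal Q},$$

*then $\mathsf N(\mathcal A)>N$.*

### 4.3 From Long Steps to Lower Bounds

**Theorem 4.4** (Predetermined schedules). *Let $\ell$ be steep with $\ell(0)\ge8F_w$. Every predetermined rule satisfies, already on two-dimensional instances,*

$$\mathsf N(\mathcal A)\ge\frac{M}{900\,F_w\,q_{\max}(M/5)}.$$

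**Theorem 4.5** (Price of adaptation). *Let $\ell$ be steep with $\ell(0)\ge8F_w$. If a rule comes within $M/(25F_w)$ of the minimizer of the reference problem in $N_0$ steps, then*

$$\mathsf N(\mathcal A)\ge\Big(\frac{\mathcal Q}{2600\,N_0}\Big)^2.$$

For a profile-free rule, $N_0$ does not depend on $\ell$, and if $N_0=\infty$ the cost is infinite. The theorem also applies to a rule that knows $\ell$ but tries to exploit easier instances. Solving one quadratic of condition number three in a bounded number of steps already forces worst-case cost $\Omega(\mathcal Q^2)$.

**Theorem 4.6** (All rules). *There is a universal constant $\mathcal Q_0$ such that, if $\ell$ is steep and $\mathcal Q\ge\mathcal Q_0$, every rule satisfies*

$$\mathsf N(\mathcal A)\ge10^{-3}\,\mathcal Q^{4/5}.$$

## 5 Attainable Rates Under $\ell$-Smoothness

The two rules below work for every profile, steep or not. Both stop if $M_t=0$.

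### 5.1 The Normalized Stepsize

**Theorem 5.1.** *Use $\alpha_{t,k}=M_t/\big(F_w\sqrt{k+1}\,\|\nabla f_t(w_{t,k})\|\big)$, and refresh as soon as $\|\nabla f_t(w_{t,k})\|\le\varepsilon M_t$. This rule is profile-free and gives $M_{t+1}\le\frac{1+\eta}2M_t$. Every inner loop has $O(Z^2\log^2Z)$ steps, where*

$$Z\triangleq\frac{M}{F_w\,q(\varepsilon M;0)}\le\frac{\mathcal B}{\varepsilon}.$$

### 5.2 The Curvature-Checked Silver Stepsize

**Strategy.** We follow a silver-type schedule and pause it whenever the gradient norm exceeds a threshold. By Lemma 4.2, a single pause can be long. We show that every pause is paid for by a decrease of the squared gradient norm. As a result, all pauses together cost only logarithmic factors more than one worst-case trap.

**Definition 5.2.** *At outer iteration $t$, set*

$$G=M_t,\quad L=\ell(3M/2),\quad\gamma=\frac1{72L},\quad\varrho=1+\sqrt2,\quad T_j=\gamma\varrho^j.$$

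*Let $m$ be the largest integer with $\varrho^m\le\mathcal B^{1/(3-\sigma)}$, and let $\xi=G/(4(m+1))$. With $g$ denoting the current gradient, define:*

- *$\mathrm{Block}(0,b)$: while $\|g\|>b$, take a* waiting step *of size $\gamma\min\{1,3G/(2\|g\|)\}$. Then take one step of size $\gamma$.*
- *$\mathrm{Block}(j+1,b)$: run $\mathrm{Block}(j,b)$, take one step of size $(\sqrt2-1)T_j$, and run $\mathrm{Block}(j,b+\xi)$.*

*The inner loop runs $\mathrm{Block}(m,G+\xi)$ a total of $\lceil4\ln(1/\varepsilon)/(F_wT_m)\rceil$ times.*

**Theorem 5.3** (Sublinear inner effort). *Under Assumptions 2.1–2.3, this rule gives*

$$\|\theta_t-\theta^\star\|\le\Big(\frac{1+\eta}2\Big)^t\frac{M}{F_w-F_\theta}.$$

*Every inner loop has at most*

$$K=O\Big(\mathcal B^{2/(3-\sigma)}\big(\log^2(2\mathcal B)+\log(1/\varepsilon)\big)\Big)$$

*steps, with a universal implied constant.*

The rule observes only gradient norms, and uses the profile only through $\ell(3M/2)$. Padding with zero steps makes $K$ the same in every outer iteration.

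### 5.3 Regime I: Growing Curvature Scale

**Corollary 5.4.** *Fix $F_\theta<F_w$, $M$ and a steep profile $\ell_1$. Let $\ell=\zeta\ell_1$ with $\zeta\to\infty$. The achievable costs are as follows.*

| Rules | Lower bound | Upper bound |
|---|---|---|
| Profile-free | $\Omega(\mathcal B^2)$ for each fixed rule | $O(\mathcal B^2\log^2\mathcal B)$ |
| Predetermined | $\Omega(\mathcal B)$ | $O(\mathcal B)$ |
| All | $\Omega(\mathcal B^{4/5})$ | $O(\mathcal B^{0.904})$ |

This follows from the preceding results, because $\mathcal B$, $\mathcal Q$ and $1/q_{\max}(M/5)$ are all proportional to $\zeta$.

**Insight.** A curvature check uses two pieces of information, the profile and the observed gradient. Both are necessary to beat (2), and together they suffice.

### 5.4 Regime II: Growing Residual with $\ell(s)=L_0+L_1s^p$, $p>1$

Fix such a profile with $L_0\ge8F_w$, and let $M\to\infty$. Then $q_{\max}(M/5)\le(M/5)^{1-p}/((p-1)L_1)$. By Theorem 4.4 and Proposition 3.3, the best predetermined rule costs $\Theta(M^p)=\Theta(\mathcal B)$.

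**Insight.** The dependence on $M$ in (2) is exact for schedules. In contrast, Theorem 5.1 gives cost $O(M^2\log^2M)$ for every $p$. Hence $\mathcal Q$ cannot in general be replaced by $\mathcal B$, uniformly in $M$, in Theorems 4.5 and 4.6.

## 6 Related Work

**Force-dominance views of TD.** The model is that of Asadi et al. (2023) and GLC, who give sufficient conditions for convergence. We study the best that their recursion can achieve through its stepsizes.

**Acceleration by stepsizes.** The silver schedule is due to Altschuler & Parrilo (2025). Our certificate for joining blocks adapts the concatenation arguments of Zhang & Jiang (2024) and Grimmer et al. (2024). The additions are the waiting steps, the increasing thresholds and the bound on total waiting.

For smooth objectives, Ma & Chen (2026) build hard functions around the long steps of a schedule. The silver exponent is optimal for predetermined schedules (Liu & Ye, 2026; Jeong & Hong, 2026), while adaptive rules can improve on it (arXiv:2612.38130). Since $4/5>\sigma$, Theorem 4.6 cannot hold under global smoothness. Its polynomial step is a version of Lemma 2.3 of Tsai et al. (2026), which bounds the sum of the stepsizes in terms of the largest one.

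**Optimization under curvature growth.** The smoothness models come from Zhang et al. (2020), Li et al. (2023) and Tyurin (2024). The last two contain close relatives of Lemma 3.2. Tyurin (2026) accelerates with momentum. Theorem 5.1 uses the classical analysis of normalized steps (see Grimmer, 2019), and serves to show that Theorem 4.5 is nearly sharp.

Earlier lower bounds treat constant steps (Zhang et al., 2020) and particular parameter-agnostic families (Hübler et al., 2023) in the nonconvex setting. For affine profiles, Rudomanov et al. (2026) determine the convex oracle complexity up to logarithms, with exponent $2/3$ in $L_1R$ when the initial gap is bounded. They also use convex conjugation. Our trap combines the chain argument of Nemirovsky & Yudin (1983) with local smoothing in the manner of Guzmán & Nemirovski (2015). Unlike an oracle lower bound, it exploits the fact that (3) cannot undo a step.

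## 7 Conclusion

Under steep curvature growth, the linear law of GLC is optimal for predetermined schedules. Learning the scale of the profile through stepsizes alone squares the cost. With a known profile, an active curvature check gives a polynomial improvement, although it cannot reach the silver rate.

**Limitations and Future Work**

We do not determine the optimal exponent for unrestricted rules. Our two bounds are $2/(3-s)$ at $s=1/2$ and at $s=\sigma$, the Chebyshev and silver exponents. The lower bounds do not cover affine profiles or randomized rules, and they do not capture the dependence on $1-\eta$. The instances for Theorems 4.5 and 4.6 have dimension proportional to the bound.

# A Appendix

We use a standard fact. If $f:\mathbb R^d\to\mathbb R$ is $C^2$ and superlinear with positive definite Hessian, then so is its convex conjugate $f^*$. Moreover $\nabla f^*=(\nabla f)^{-1}$ and $\nabla^2f^*(g_x)=\nabla^2f(x)^{-1}$.

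## A.1 Proofs of the Preliminaries

**Proof of Lemma 3.2.** Let $s_*$ be the largest $s\le1/L$ such that $\nabla^2f\preceq2LI$ on the segment $[x,x-sg_x]$. For $s\le s_*$,

$$\nabla f(x-sg_x)=(I-s\bar A_s)g_x,$$

where $\bar A_s$ is the average Hessian on the segment. This vector has norm at most $\|g_x\|$, so in fact $\nabla^2f\preceq LI$ up to $s_*$. Continuity forces $s_*=1/L$. Part 1 follows from $F_wI\preceq\bar A_\alpha\preceq LI$.

For the other parts, put $v=g_x-g_y$. Then

$$D(y,x)=f^*(g_x)-f^*(g_y)-\langle y,v\rangle=\int_0^1(1-s)\langle v,\nabla^2f^*(g_y+sv)v\rangle\,ds.$$

On the ball of radius $\frac32G$ we have $\nabla^2f^*\succeq I/L$. In part 2, the whole segment lies in this ball. In part 3, it does for $s\le s_0=\min\{1,G/(4\Delta)\}$, and $\int_0^{s_0}(1-s)\,ds\ge s_0/2$. ∎

**Proof of Proposition 3.3.** Part 1 follows from

$$F_w\|\theta_t-\theta^\star\|\le\|\nabla f_t(\theta_t)-\nabla f_t(\theta^\star)\|\le M_t+F_\theta\|\theta_t-\theta^\star\|.$$

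For the rest, use $M_{t+1}\le\|\nabla f_t(\theta_{t+1})\|+F_\theta\|\theta_{t+1}-\theta_t\|$. In part 2, strong convexity gives $\|\theta_{t+1}-\theta_t\|\le(1+\varepsilon)M_t/F_w$, so $M_{t+1}\le(\eta+2\varepsilon)M_t$.

In part 3, assume inductively that $M_t\le M$. Lemma 3.2 gives $\|\nabla f_t(w_{t,k})\|\le(1-F_w\gamma_0)^kM_t$. Summing the step lengths gives $\|\theta_{t+1}-\theta_t\|\le(1-(1-F_w\gamma_0)^K)M_t/F_w$, and the claim follows. ∎

## A.2 Proofs of the Lower Bounds

**Proof of Lemma 4.1.** Put $c_i=4F_wu_i(x_k)$, so that $\nabla f_0(x_k)=c_1a_1+c_2a_2$. Step $k$ decreases $u_1$ by $\alpha_k(c_1-c_2/2)$ and increases $u_2$ by $\alpha_k(c_1/2-c_2)$. We claim that at every early step

$$(1-\tau_k)M\le c_1\le M,\qquad M/4\le c_2\le(1+\tau_k)M/4.$$

This holds at $k=0$. When $\tau_k\le1/15$, it implies $0\le c_1-c_2/2\le M$ and $M/5\le c_1/2-c_2\le M/4$. These give both the induction step and the drift. Finally, $\|\nabla f_0(x_k)\|^2=c_1^2+c_2^2-c_1c_2\le M^2$. At $k=0$ this equals $\frac{13}{16}M^2$. ∎

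**Proof of Lemma 4.2.**

*Step 1: ordered walls.* Let $F_0(x)=\frac12\langle x,(A^{-1}-I/\ell(0))^{-1}x\rangle$. Its Hessian is at least $A$, so $P_0(x)=F_0(x)-F_w\|x-z\|^2$ is a convex quadratic.

Put $t_i(x)=\langle e_i,x-z\rangle$. On the $2r$-neighborhood of $\mathcal C$ we have $t_i\le-4r$. Choose $E\ge3r$ such that $t_i+E\ge r$ there for all $i$, and let $\pi(t)=(t+3r)(t+E)$. Then $\pi(t_i)\le-r^2$ on that neighborhood. For $|t|\le2r$ we have $r^2\le\pi(t)\le\bar\pi\triangleq\pi(2r)$. Define the convex functions

$$W_i=\Lambda(\bar\pi/r^2)^{n-i}\pi(t_i),\qquad P=\max\{P_0,W_1,\dots,W_n\}.$$

For $\Lambda$ large enough, two properties hold.

(a) On the $2r$-neighborhood of $\mathcal C$, $P=P_0$. Indeed, $W_i\le-\Lambda r^2$ on this bounded set.

(b) For $j<n$, on the $2r$-neighborhood of $z+V_j$, $P=\max_{i\le j+1}W_i$. Indeed, there $|t_i|\le2r$ for $i>j$, so $W_{j+1}\ge W_i$ for $i>j+1$. Also, on this set $\max_i\pi(t_i)$ is at least $r^2$ and grows quadratically in $\|x\|$. Hence $\max_iW_i\ge c\Lambda(1+\|x\|^2)\ge P_0$, with $c>0$ independent of $\Lambda$.

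*Step 2: mollification.* Let $\tilde P$ be the convolution of $P$ with a smooth even probability density supported in the ball of radius $r$. Such a convolution changes a quadratic only by a constant. For a suitable $c_0$, the function

$$F(x)=F_w\|x-z\|^2+\tilde P(x)-c_0$$

is therefore smooth, $2F_w$-strongly convex, and equal to $F_0$ within distance $r$ of $\mathcal C$. By (b), $\nabla\tilde P\in V_{j+1}$ at distance less than $r$ from $z+V_j$.

*Step 3: imposing the profile.* Let $\phi(y)=\Phi(\|y\|)$, where $\Phi(0)=\Phi'(0)=0$ and $\Phi''(s)=1/\ell((s-M)_+)$. Then $\phi$ is $C^2$, it equals $\|y\|^2/(2\ell(0))$ for $\|y\|\le M$, and $\|\nabla\phi\|<r$. Its Hessian eigenvalues at $s=\|y\|$ are $\Phi''(s)$ and $\Phi'(s)/s$. Both lie in $[1/\ell(s),1/\ell(0)]$.

Define $f=(F^*+\phi)^*$. Since

$$\frac I{\ell(\|y\|)}\preceq\nabla^2(F^*+\phi)(y)\preceq\Big(\frac1{2F_w}+\frac1{\ell(0)}\Big)I\preceq\frac I{F_w},$$

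$f$ satisfies Assumption 2.1. Its gradient is characterized by

$$y=\nabla f(x)\iff y=\nabla F\big(x-\nabla\phi(y)\big).\tag{5}$$

*Step 4: verification.* For $x\in\mathcal C$, take $y=Ax$. The point $x-\nabla\phi(y)=x-y/\ell(0)$ is at distance less than $r$ from $x$, and $\nabla F=\nabla F_0=y$ there. Hence $\nabla f(x)=y$ and $F^*(y)=F_0^*(y)$. It follows that $f^*(y)=\bar f^*(y)$, and so $f(x)=\bar f(x)$.

For $x\in z+V_j$, take $y=\nabla f(x)$ and write $\nabla\phi(y)=\beta y$ with $\beta\ge0$. By (5),

$$(1+2F_w\beta)\,y=2F_w(x-z)+\nabla\tilde P(x-\beta y)\in V_{j+1}.$$

This proves (4). ∎

**Proof of Proposition 4.3.** Let $k$ be the long early step, and put $n=2N$ and $z=x_{k+1}$. Extend $f_0$ to $\bar f$ on $\mathbb R^2\oplus\mathbb R^{n-1}$, with curvature $2F_w$ and starting value zero in the new coordinates. The observations of the rule do not change.

Choose an orthonormal basis $e_1,\dots,e_n$ of $\operatorname{span}(a_2)\oplus\mathbb R^{n-1}$ with $\langle e_i,a_2\rangle=1/\sqrt n$. For $x$ in the original plane, $\langle e_i,x\rangle=u_2(x)/\sqrt n$. Let $\mathcal C=\{0,x_0,\dots,x_k\}$. By Lemma 4.1,

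$$\langle e_i,z-x\rangle\ge\frac{h_NM}{5\sqrt n}=6r\qquad(x\in\mathcal C).$$

Take $f$ from Lemma 4.2. Its minimizer is $0$, since $0\in\mathcal C$. The sum $f(x)+f_1(y)$ satisfies Assumption 2.1 because $\ell$ is nondecreasing, and its initial squared gradient norm is at most $\frac{14}{16}M^2$.

On this instance, the rule reproduces $x_0,\dots,x_{k+1}$. By (4), $x_{k+1+j}\in z+V_j$ for $j\le N$, whatever stepsizes follow. At least $n/2$ of the coordinates $\langle e_i,\cdot\rangle$ keep their values at $z$, so

$$\|x_{k+1+j}\|\ge\frac{u_2(z)}{\sqrt2}\ge\frac{M}{16\sqrt2F_w}>\frac M{25F_w}.$$

The earlier iterates are covered by Lemma 4.1. ∎

**Proof of Theorem 4.4.** Put $\bar q=q_{\max}(M/5)$ and $N=\lfloor M/(900F_w\bar q)\rfloor$. If $\alpha_k<15\bar q/M$ for all $k<N$, then $\tau_N\le1/15$, and Lemma 4.1 finishes the proof.

Otherwise, let $k<N$ be the first index with $\alpha_k\ge15\bar q/M$. This step is early. With $\bar u=u_2(x_k)$, we have $u_2(x_{k+1})\ge\bar u+3\bar q$.

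*Step 1: a wall.* Let $\bar s=4F_w\bar u\ge M/4$. Choose a continuous $V$ on $[0,\infty)$ that equals $1/(4F_w)$ on $[0,\bar s]$ and satisfies

$$\frac3{2\ell(4s/5)}\le V(s)\le\frac1{4F_w},\qquad\int_{\bar s}^\infty V\le2\bar q.$$

This is possible because the lower bound has integral at most $\frac{15}8\bar q$ over $[\bar s,\infty)$.

For $\Lambda\ge4F_w$, let $U$ be the odd function with $U'(s)=\max\{V(s),1/\Lambda\}$ for $s\ge0$. Define $\psi$ by $\psi(0)=0$ and $\psi'=U^{-1}$, and set $f=2F_wu_1^2+\psi(u_2)$. We have $\psi''\ge4F_w$, and the component of $\nabla f$ orthogonal to $a_1$ has norm $\frac{\sqrt3}2|\psi'|$. Therefore

$$2F_wI\preceq\nabla^2f\preceq\tfrac32\psi''I\preceq\ell(\tfrac45|\psi'|)I\preceq\ell(\|\nabla f\|)I.$$

Also $f=f_0$ where $|u_2|\le\bar u$, so the minimizer and $x_0,\dots,x_{k+1}$ are unchanged.

*Step 2: no return.* Choose $C\ge1$ such that $x_{k+1}$ belongs to

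$$\Omega=\{x:\ |u_2|\ge\bar u+3\bar q,\ |u_1|\le C|u_2|\}.$$

Since $U(s)\le\bar u+2\bar q+s/\Lambda$ for $s\ge0$, on $\Omega$ we have $|\psi'(u_2)|\ge\Lambda\bar q\,|u_2|/(\bar u+3\bar q)$. A step of size $\alpha>0$ from $\Omega$ sends $(u_1,u_2)$ to

$$\alpha\psi'(u_2)\,(\tfrac12,-1)+O(|u_2|),$$

where the implied constant depends only on $C$, $F_w$ and $\alpha$. For large $\Lambda$, this point lies in $\Omega$ again.

The first $N$ stepsizes do not depend on $\Lambda$, so one $\Lambda$ works for all the positive ones. Thus $x_{k+1},\dots,x_N\in\Omega$, where $\|x\|\ge M/(16F_w)$. ∎

**Proof of Theorem 4.5.** By Lemma 4.1, $\tau_{N_0}>1/15$. There are thus at most $N_0$ early steps, and their sizes sum to more than $1/(60F_w)$. One of them exceeds $1/(60F_wN_0)$.

Let $N=\lfloor(\mathcal Q/(2600N_0))^2\rfloor$. If $N=0$, the claim holds because the cost is at least one. Otherwise $h_N\le30\sqrt2/(2600F_wN_0)<1/(60F_wN_0)$, and Proposition 4.3 applies. ∎

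**Proof of Theorem 4.6.** Take $\mathcal Q$ large, which in particular ensures $\ell(0)\ge8F_w$. Put

$$N=\lfloor10^{-3}\mathcal Q^{4/5}\rfloor,\qquad X=\frac1{F_wh_N}=\frac{\mathcal Q}{30\sqrt{2N}}\ge\tfrac12\mathcal Q^{3/5}.$$

Let $\lambda_0,\dots,\lambda_N$ be the points $\cos(i\pi/N)$, mapped affinely onto $[F_w,\mathcal QF_w]$. Run the rule on $f_0(x)+\frac12\sum_i\lambda_iy_i^2$, starting from $y_i=M/(4\mathcal QF_w\sqrt{N+1})$. If an early step has size at least $h_N$, Proposition 4.3 finishes the proof.

Suppose that no early step is that long, and that iterate $n\le N$ is within $M/(25F_w)$ of the minimizer. Consider the polynomial $R(\lambda)=\prod_{k<n}(1-\alpha_k\lambda)$. By Lemma 4.1, the early steps all precede $n$ and sum to more than $1/(60F_w)$. Since $\ln(1+s)\ge s\ln2$ on $[0,1]$ and all steps are nonnegative,

$$\ln R(-1/h_N)\ge\frac{X\ln2}{60}>\frac X{100}.\tag{6}$$

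On the other hand, coordinate $y_i$ has been multiplied by $R(\lambda_i)$, so $|R(\lambda_i)|\le\mathcal Q\sqrt{N+1}$. At a point left of the interval, the Lagrange basis polynomials of the nodes alternate in sign. Their absolute values therefore sum to the absolute value of the rescaled Chebyshev polynomial $C_N$. With $s=(1+X)/(\mathcal Q-1)\le4X/\mathcal Q$, this gives

$$R(-1/h_N)\le\mathcal Q\sqrt{N+1}\;C_N(1+2s)\le\mathcal Q\sqrt{N+1}\;e^{2N\sqrt s},$$

where we used $1+2s\le\cosh(2\sqrt s)$. Moreover,

$$2N\sqrt s\le4N\sqrt{X/\mathcal Q}=4(30\sqrt2)^{1/2}\,\frac{N^{5/4}}{\mathcal Q}\,X\le\frac X{200}.$$

Together with (6), this yields $\mathcal Q^{3/5}/400\le\ln(\mathcal Q\sqrt{N+1})$, which is false for large $\mathcal Q$. ∎

## A.3 Proofs of the Upper Bounds

**Proof of Theorem 5.1.** Let $w^*$ minimize $f=f_t$, and assume inductively that $M_t\le M$. For $g=\nabla f(w)$,

$$\langle g,w-w^*\rangle=\int_0^1\langle g,\nabla^2f^*(sg)g\rangle\,ds\ge\|g\|\,q(\|g\|;0).$$

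Put $R=M_t/F_w\ge\|\theta_t-w^*\|$. Every step taken before the refresh satisfies

$$\|w_{t,k+1}-w^*\|^2\le\|w_{t,k}-w^*\|^2-\frac{2R\,q(\varepsilon M_t;0)}{\sqrt{k+1}}+\frac{R^2}{k+1}.$$

Since $q(s;0)/s$ is nonincreasing, $R/q(\varepsilon M_t;0)\le Z$. Summing over $K$ steps gives $2\sqrt K\le Z(2+\ln K)$. As $Z\ge4$, we get $K=O(Z^2\log^2Z)$. The bound $Z\le\mathcal B/\varepsilon$ follows from $q(s;0)\ge s/\ell(s)$. Proposition 3.3 completes the induction. ∎

For Theorem 5.3, fix $f=f_t$ with $G=M_t\le M$, so that Lemma 3.2 applies. Call $y$ *safe* if $\|g_y\|\le\frac54G$. Call a waiting step from $x$ *clipped* if $\|g_x\|>\frac32G$. Put $\omega=\gamma\xi^2/(2L)$.

**Lemma A.1** (Margins). *Let $y$ be safe, and let $\alpha$ be the waiting stepsize at $x$.*

1. *We have $\alpha\|g_x-g_y\|^2\le D(y,x)$.*
2. *If the step is clipped, then $\alpha\|g_x\|^2\le D(y,x)$.*
3. *If $\|g_x\|\ge\|g_y\|+\xi$, then $\alpha D(y,x)\ge\omega$.*

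*Proof.* We use Lemma 3.2(3) throughout. For part 1, $\alpha\Delta\le\gamma\min\{\Delta,\frac{11}4G\}\le\min\{\Delta,G/4\}/(2L)$.

For part 2, $\Delta\ge\|g_x\|/6\ge G/4$. Hence $D(y,x)\ge G\|g_x\|/(48L)=\alpha\|g_x\|^2$.

For part 3, an unclipped step has $\alpha=\gamma$ and $D(y,x)\ge\xi^2/(2L)$. A clipped step has $\alpha D(y,x)\ge\alpha^2\|g_x\|^2=\gamma G^2/(32L)\ge\omega$. ∎

Consider a finite run of gradient steps from $v$ to $e$. Its steps have sizes $\alpha_i$ and are taken at points $x_i$ with gradients $g_i$. Define its *duration* $T=\sum_i\alpha_i$, and

$$J=\sum_i\alpha_i\big(f(x_i)-f(e)\big)-\frac12\sum_{i\text{ not clipped}}\alpha_i^2\|g_i\|^2.$$

The run is *certified* if $e$ is safe and $J\ge\frac12T^2\|g_e\|^2$.

**Lemma A.2** (Certified runs). *A certified run satisfies, for every safe $y$,*

$$T^2\|g_e\|^2+\sum_i\alpha_iD(y,x_i)\le\|v-y\|^2+\frac{T^2\|g_y\|^2}{1+F_wT}.\tag{7}$$

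*If $v=u-hg_u$ with $0<h<T$, then*

$$(T-h)\big(f(u)-f(e)\big)\ge T^2\|g_e\|^2+hD(e,u)-h^2\|g_u\|^2.\tag{8}$$

*If in addition $u$ is safe, then $\|g_e\|\le\|g_u\|$, and the point $z$ defined by $z+hg_z=u$ satisfies*

$$\|v-z\|^2\le h^2\big(\|g_u\|^2-\|g_z\|^2\big).\tag{9}$$

*Proof.* Let $S=\sum_{i\text{ clipped}}\alpha_i^2\|g_i\|^2$. Expanding $\|x_{i+1}-y\|^2$ and summing gives, for every $y$,

$$\tfrac12\|v-y\|^2-\tfrac12\|e-y\|^2=J+T\big(f(e)-f(y)\big)+\sum_i\alpha_iD(y,x_i)-\tfrac12S.\tag{10}$$

For safe $y$, Lemma A.1(2) gives $S\le\sum_i\alpha_iD(y,x_i)$. Strong convexity gives

$$T\big(f(e)-f(y)\big)+\tfrac12\|e-y\|^2\ge-\frac{T^2\|g_y\|^2}{2(1+F_wT)}.$$

Substituting both into (10) proves (7).

Next, add (10) at $y=u$ to (10) at $y=e$. The two terms $-S/2$ are absorbed by the sum at the safe point $e$, which leaves

$$\langle v-u,v-e\rangle\ge2J-T\big(f(u)-f(e)\big).$$

The left side equals $h^2\|g_u\|^2-h\big(f(u)-f(e)+D(e,u)\big)$. This proves (8).

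Finally, monotonicity of $\nabla f$ gives $\langle g_u-g_z,g_z\rangle\ge0$, so $\|g_u-g_z\|^2\le\|g_u\|^2-\|g_z\|^2$. Since $v-z=h(g_z-g_u)$, this proves (9) and shows that $z$ is safe. Now (7) at $y=z$, with (9) and $h<T$, gives $\|g_e\|\le\|g_u\|$. ∎

**Lemma A.3** (Blocks). *Let $b\ge\xi$ and $b+j\xi\le\frac54G$. From any point $v$, $\mathrm{Block}(j,b)$ terminates. Its run is certified, has duration at least $T_j$, and ends with $\|g_e\|\le b$. If $\|g_y\|\le b-\xi$, its number $W$ of waiting steps satisfies*

$$\omega W\le\|v-y\|^2+T_j^2\big(\|g_y\|^2-\|g_e\|^2\big).\tag{11}$$

*Proof.*

*Step 1: termination for $j=0$.* Let $\|g_y\|\le b-\xi$. The minimizer is one such point. Alongside the waiting steps, define $y_0=y$ and $y_{i+1}=y_i-\alpha_ig_{y_i}$. Lemma 3.2(1) keeps $\|g_{y_i}\|\le b-\xi$. Since $\langle g_i-g_{y_i},x_i-y_i\rangle\ge D(y_i,x_i)$, Lemma A.1 gives

$$\|x_{i+1}-y_{i+1}\|^2\le\|x_i-y_i\|^2-\alpha_iD(y_i,x_i)\le\|x_i-y_i\|^2-\omega.$$

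Hence the block terminates, and

$$\omega W\le\|v-y\|^2.\tag{12}$$

*Step 2: the certificate for $j=0$.* By Lemma 3.2(1), the block consists of clipped steps followed by $n\ge1$ steps of size $\gamma$. Along the latter, the gradient norm does not increase, and so $\|g_e\|\le b$. Index these steps by $0,\dots,n-1$. Lemma 3.2(2) gives

$$f(x_i)-f(x_{i+1})=\gamma\langle g_i,g_{i+1}\rangle+D(x_i,x_{i+1})\ge\tfrac\gamma2\big(\|g_i\|^2+\|g_{i+1}\|^2\big).$$

Thus $f(x_i)-f(e)-\frac\gamma2\|g_i\|^2\ge(n-i-\frac12)\gamma\|g_e\|^2$. Multiplying by $\gamma$ and summing certifies this part of the run.

Now prepend the clipped steps one at a time. A clipped step from $u$ has size $h<\gamma\le T$. By (8) and Lemma A.1(2),

$$f(u)-f(e)\ge\frac{T^2}{T-h}\|g_e\|^2\ge(T+h)\|g_e\|^2.$$

The step adds $h(f(u)-f(e))$ to $J$, so the longer run is certified too.

*Step 3: joining blocks.* Let the two halves of $\mathrm{Block}(j+1,b)$ have durations $T',T''\ge T_j$ and certificate values $J',J''$. Let $u$ be the end of the first half, and put $h=(\sqrt2-1)T_j$. The total duration is at least $2T_j+h=T_{j+1}$. Lemma A.2 gives $\|g_e\|\le\|g_u\|\le b$. Furthermore,

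$$J=J'+J''+(T'+h)\big(f(u)-f(e)\big)-\tfrac12h^2\|g_u\|^2.$$

Using both certificates, and (8) for the second half, we obtain

$$J\ge(T'+h)\Big(\frac{T'-h}2-\frac{h^2}{T''-h}\Big)\|g_u\|^2+(T'')^2\Big(\frac12+\frac{T'+h}{T''-h}\Big)\|g_e\|^2.$$

The first coefficient is nonnegative, since $(T'-h)(T''-h)\ge(2-\sqrt2)^2T_j^2=2h^2$. We may therefore replace $\|g_u\|$ by $\|g_e\|$. The two coefficients sum to $\frac12(T'+h+T'')^2$, which is the certificate.

*Step 4: counting the waiting steps.* Every waiting step starts at gradient norm above $b$. By (7) and Lemma A.1(3), inequality (11) holds with the actual duration $T\ge T_j$ in place of $T_j$. Its right side is affine in the square of this parameter. It therefore suffices to prove (11) also with some parameter that is at most $T_j$.

At level $0$, (12) does this with parameter $0$.

At level $j+1$, we use the parameter $T_j$. Let $W',W''$ count the waiting steps in the two halves. By induction,

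$$\omega W'\le\|v-y\|^2+T_j^2\big(\|g_y\|^2-\|g_u\|^2\big).$$

For the second half, compare with the point $z$ of (9). This is allowed, since $\|g_z\|\le\|g_u\|\le(b+\xi)-\xi$. We get

$$\omega W''\le h^2\big(\|g_u\|^2-\|g_z\|^2\big)+T_j^2\big(\|g_z\|^2-\|g_e\|^2\big)\le T_j^2\big(\|g_u\|^2-\|g_e\|^2\big).$$

Adding the two bounds completes the induction. ∎

**Proof of Theorem 5.3.** Lemma A.3 applies to $\mathrm{Block}(m,G+\xi)$, since $G+(m+1)\xi=\frac54G$. Suppose the block starts with $\|g_v\|\le G$. Taking $y=v$ in (7) and (11) gives

$$\|g_e\|^2\le\frac{\|g_v\|^2}{1+F_wT_m},\qquad \omega W\le T_m^2\big(\|g_v\|^2-\|g_e\|^2\big).$$

By the first inequality, every repetition starts with gradient norm at most $G$. Since $F_wT_m\le1$, we have $\ln(1+F_wT_m)\ge F_wT_m/2$, so the last repetition ends with gradient norm at most $\varepsilon G$. Proposition 3.3 then gives $M_{t+1}\le\frac{1+\eta}2M_t\le M$ and the stated convergence.

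The second inequality telescopes over the repetitions. The whole inner loop therefore has at most

$$\frac{T_m^2G^2}{\omega}=\tfrac49(m+1)^2\varrho^{2m}$$

waiting steps. Each repetition has $2^{m+1}-1$ other steps. Since $2^m=\varrho^{\sigma m}$ and $F_wT_m=\varrho^m/(72\mathcal B)$, the total is

$$O\Big((m+1)^2\varrho^{2m}+\mathcal B\,\varrho^{(\sigma-1)m}\log(1/\varepsilon)\Big).$$

Finally, $\varrho^m$ is within a factor $\varrho$ of $\mathcal B^{1/(3-\sigma)}$. Both $\varrho^{2m}$ and $\mathcal B\varrho^{(\sigma-1)m}$ are therefore of order $\mathcal B^{2/(3-\sigma)}$. ∎
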